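# Spatial logistic regression on staggered grids: how small can the change-of-support error be?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Baddeley et al. showed that logistic regressions on two nested pixel grids can be logically incompatible. We ask how closely one point process can reproduce two such regressions in total variation. The regressions share their coefficients, have an offset for pixel area, and use covariates with bounded derivatives, sampled at pixel centres. In the plane, take pixel sides $\delta$ and $r\delta$, where $r\ge2$ is an integer, and a window of side $L$. For nested grids the critical pixel size is of order $L^{-1/2}$. Now shift one grid along both axes by a fixed fraction of a fine pixel. For $r=2,3,4$ we construct a non-Poisson process with error at most $L^2e^{-c/\delta^2}$, and the critical size becomes $(\log L)^{-1/2}$. No placement of the grids improves this order. For $r\ge6$ the critical size remains $L^{-1/2}$, and for $r=5$ it lies between $L^{-1/2}$ and $L^{-1/4}$. In dimension $d\ge2$, the shift gives exponentially small error if and only if $(r+2)^d+1>2r^d$.

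## 1. Introduction

This paper concerns the consistency of presence/absence models specified at two spatial resolutions. A spatial logistic regression asserts that the pixels of a grid are occupied independently, with log odds linear in some covariates. If two such regressions describe the same phenomenon, some point process should satisfy both.

Baddeley et al. [1, Lemma 1] showed that there may be no such process when one grid refines the other. They recovered approximate consistency for small pixels through a Poisson limit [1, Sections 5.2 and 6], and concluded that this limit is what gives the regression a meaning independent of the grid. Their error bound [1, (76)] contains a term proportional to the product of window area and pixel area.

The relation between logistic and Poisson likelihoods is also studied by Warton and Shepherd [11] and Fithian and Hastie [3]. Later work treats the dependence of presence probabilities on the areal unit [5], inference from aggregated binary data [10], and the upscaling of fitted models [8]. We know of no earlier result on the smallest discrepancy that an arbitrary point process can achieve, or on whether independent pixel models for grids that are not nested can be realised together.

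Here we study both questions. We keep the full regression model on each grid, including independence, and optimise over all point processes. For some pairs of grids the best process is exponentially more accurate than any Poisson process. For others, a Poisson process already attains the critical pixel size.

## 2. Summary of findings

We describe the planar case, under the assumptions of Section 4. The grids have pixel sides $\delta$ and $r\delta$. They are *staggered* if they are obtained from nested grids by a fractional shift along each axis.

### 2.1. Exact compatibility

Two independent pixel models are satisfied by some point process if and only if they are satisfied by a Poisson process. Logistic regressions on staggered grids are exactly compatible in windows of side up to order $1/\delta$, and in no larger ones.

### 2.2. Approximate compatibility

Once a small error is allowed, Poisson processes are no longer sufficient. They can reconcile the two regressions only up to $L\asymp\delta^{-2}$. For staggered grids with $r\le4$, our main result gives a process that reconciles them up to $L=\exp(c\delta^{-2})$. The shift may be any fixed fraction of a pixel, however small.

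### 2.3. Limits to improvement

Large empty regions defeat every point process once $L\ge\exp(C\delta^{-2})$, however the grids are shifted or rotated. For staggered grids with $r\ge5$, a shortage of close pairs of points causes failure already at polynomial window sizes.

### 2.4. Plan of paper

Section 3 explains the role of $r$ informally, and Section 4 gives definitions. Exact compatibility is treated in Section 5, the main construction in Section 6, and lower bounds in Section 7. Section 8 concludes. Proofs are in Appendix A.

## 3. Motivating example

Take a constant covariate in the plane, so that the odds of presence are $x$ in a fine pixel and $r^2x$ in a coarse one. Per coarse pixel, the expected numbers of occupied fine and coarse pixels are

$$\frac{r^2x}{1+x}\qquad\text{and}\qquad\frac{r^2x}{1+r^2x}.$$

The difference is about $r^2(r^2-1)x^2$. It must be made up by pairs of occupied fine pixels whose points share a coarse pixel.

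Nested grids offer only half as many pairs as are needed. On staggered grids some fine pixels straddle a coarse boundary, and a point in such a pixel may be placed on either side. Table 1 counts the pairs that can be brought together.

*Table 1. Pairs of fine pixels per coarse pixel.*

| $r$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| needed | 12 | 72 | 240 | 600 | 1260 |
| available, nested | 6 | 36 | 120 | 300 | 630 |
| available, staggered | 30 | 108 | 280 | 600 | 1134 |

This count suggests only a necessary condition. Bringing pairs together makes neighbouring coarse pixels dependent, and the main task is to remove that dependence.

## 4. Definitions

Fix integers $d,r\ge2$. The fine grid $\mathcal H$ and the coarse grid $\mathcal G$ consist of the pixels

$$T_k=\delta\big(k+[0,1)^d\big),\qquad S_j=\delta\big(rj+\theta+[0,r)^d\big),\qquad j,k\in\mathbb Z^d .$$

They are **nested** if $\theta=0$ and **staggered** if $\theta\in(0,1)^d$.

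Let $Z$ be a vector-valued covariate on $\mathbb R^d$ which is bounded and has bounded continuous derivatives up to order $2d+1$. Fix $\beta$ and put $\lambda(u)=\exp(\beta^{\mathrm T}Z(u))$. The **logistic regression** on either grid states that pixels $P$ are occupied independently, with probabilities given by

$$\log\frac{p_P}{1-p_P}=\log|P|+\beta^{\mathrm T}Z(u_P),\tag{1}$$

where $u_P$ is the centre of $P$. This is model (11) of [1] with sampled covariates. The **mass** of $P$ is

$$m_P=-\log(1-p_P)=\log\big(1+|P|\lambda(u_P)\big).\tag{2}$$

For a union $A$ of pixels from one grid, $m(A)$ is the sum of their masses. Thus $A$ is empty with probability $e^{-m(A)}$. We write $\mathrm{Pois}(\nu)$ for the Poisson process with mean measure $\nu$. It satisfies (1) on a grid precisely when $\nu(P)=m_P$ for every pixel of that grid.

The **trace** of a point process $X$ on a grid is its set of occupied pixels. The window is $W=[0,L]^d$ with $L\ge1$, and only pixels contained in $W$ are observed. Let $\Delta_{\mathcal G}(X)$ be the total variation distance between the law of the observed coarse trace and the law prescribed by (1). Define $\Delta_{\mathcal H}(X)$ likewise. The **change-of-support error** is

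$$\Delta=\inf_X\Delta(X),\qquad\text{where }\ \Delta(X)=\Delta_{\mathcal G}(X)+\Delta_{\mathcal H}(X).$$

Either regression alone can be satisfied exactly, so $0\le\Delta\le1$.

Positive constants $c,C$ may change from line to line. They depend only on $d,r,\theta,\beta$ and the bounds on $Z$. All statements about model (1) assume $\delta\le\delta_0$, where $\delta_0$ is a constant of the same kind.

## 5. Exact compatibility

The first result is a marriage-type criterion, in the spirit of Gale [4] and Strassen [9]. It does not involve the logistic link.

**Lemma 1.** *Consider two finite families of pixels, each consisting of disjoint nonempty Borel sets, with prescribed masses $m_P\in[0,\infty)$. The following are equivalent.*

*(a) Some point process occupies the pixels of each family independently, with probabilities $1-e^{-m_P}$.*

*(b) Whenever a union $A$ of pixels from one family lies in a union $B$ of pixels from the other, $m(A)\le m(B)$.*

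*(c) Some Poisson process has the property in (a).*

For nested grids, (b) forces masses to add exactly. This is the identity behind the incompatibility found in [1]. Staggering leaves room in the inequalities.

**Corollary 2.** *If the grids are staggered and $L\le c\delta^{1-d}$, then some Poisson process $X$ has $\Delta(X)=0$.*

For the proofs, see Appendix A.2.

## 6. Approximation by a non-Poisson process

**Theorem 3.** *Suppose that the grids are staggered and*

$$(r+2)^d+1>2r^d.\tag{3}$$

*Then there is a simple point process $X$ on $\mathbb R^d$ which satisfies the fine regression exactly and, for every $L\ge1$, has*

$$\Delta_{\mathcal G}(X)\le L^d\exp\big(-c\,\delta^{-d(d-1)}\big).$$

Condition (3) means $r\le4$ when $d=2$, and $r\le7$ when $d=3$.

The proof is in Appendix A.3. It starts from a Poisson process that is exact on the fine grid and has a small surplus of mass on the coarse grid. In a small cell holding one point, we search nearby for a second point. We then rearrange the one-point and two-point configurations, moving points only within their fine pixels, so that the search has no effect on the law of the coarse trace. The searched mass therefore counts on the fine grid alone.

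With very high probability, the cells of a large block remove its entire surplus in this way. A flow of mass across pixel boundaries then corrects each coarse pixel exactly.

Regions with exactly one or two points, and perturbations that preserve several marginal laws, are also used by Holroyd, Lyons and Soo [7], for the different problem of splitting a Poisson process.

## 7. Lower bounds

### 7.1. Empty regions

The powers of $\delta$ in Corollary 2 and Theorem 3 are optimal.

**Theorem 4.** *Let the two grids have sides $\delta$ and $r\delta$, with arbitrary positions and orientations.*

*(a) For all $L\ge1$, we have $\Delta\ge1-L^{-d}\exp\big(C\delta^{-d(d-1)}\big)$.*

*(b) If $L\ge C\delta^{1-d}$, then $\Delta\ge\exp\big(-C\delta^{-d(d-1)}\big)$.*

*(c) If $L\ge C\delta^{-\max(2,d-1)}$, then $\Delta(X)\ge1/2$ for every Poisson process $X$.*

Allowing different coefficients on the two grids does not in general remove this obstruction.

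**Example 1.** *Let $Z=(1,\zeta)$, where $\zeta$ equals $0$, $1$ and $2$ on three subcubes of $W$ of side $L/5$, and let the slope $\beta_1$ be nonzero. Then (a) and (b) remain true when the coarse regression has an arbitrary coefficient vector $\alpha$, with constants independent of $\alpha$.*

See Appendix A.4 for the proofs.

### 7.2. Shortage of pairs

Condition (3) cannot be weakened.

**Theorem 5.** *(a) Suppose that the grids are nested, or that they are staggered with $(r+2)^d+1<2r^d$. If $L\ge C\delta^{1-d}$, then*

$$\Delta\ge1-C(\delta^2L)^{-d}.$$

*(b) The equality $(r+2)^d+1=2r^d$ holds only for $(d,r)=(2,5)$. For staggered grids in that case,*

$$\Delta\ge1-C(\delta^4L)^{-2}.$$

**Corollary 6.** *Let $d=2$, $\delta\to0$ and $L\to\infty$. The following conditions are sufficient for the stated limits.*

| grids | $\Delta\to0$ | $\Delta\to1$ |
|---|---|---|
| staggered, $r=2,3,4$ | $\delta\le c(\log L)^{-1/2}$ | $\delta\ge C(\log L)^{-1/2}$ |
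| staggered, $r=5$ | $\delta L^{1/2}\to0$ | $\delta L^{1/4}\to\infty$ |
| staggered, $r\ge6$ | $\delta L^{1/2}\to0$ | $\delta L^{1/2}\to\infty$ |
| nested, $r\ge2$ | $\delta L^{1/2}\to0$ | $\delta L^{1/2}\to\infty$ |

See Appendix A.5 for the proofs.

## 8. Conclusions

The change-of-support error depends on how the grids overlap as well as on their pixel sizes. For staggered planar grids with $r\le4$, one point process can satisfy both regressions almost exactly in exponentially large windows, where every Poisson process fails. The eventual obstruction is a rare event: an empty region of side of order $1/\delta$.

The results are asymptotic, and we have not determined the constants in the exponents or the exact threshold for $r=5$. The construction covers two parallel grids and sampled smooth covariates. Rotated grids, three or more grids, and pixel-averaged covariates would need further arguments.

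## Appendix A: Proofs

### A.1. Quadrature and a reference measure

Write $e_1,\dots,e_d$ for the coordinate vectors.

**Lemma 7.** *Let $f$ be $\lambda$, $\lambda^2$ or $\lambda^3$, and let $0<h\le1$.*

*(a) Let $\omega$ be a fixed, compactly supported, finite signed measure that annihilates affine functions. There are functions $G_1,\dots,G_d$, uniformly $O(h)$, such that*

$$\int f(u+hy)\,\omega(dy)=\sum_{i}\big[G_i(u+he_i)-G_i(u)\big]+O(h^{2d+1}).$$

*(b) For any cubic grid of side $h$ and any cube $V$ of side $R\ge h$,*

$$h^d\sum_{u_P\in V}f(u_P)=\int_Vf+O\big(hR^{d-1}+h^{2d+1}R^d\big).$$

*Proof.* By Newton's interpolation formula, $\omega$ agrees on polynomials of degree at most $2d$ with a linear combination of forward differences at $0$. The difference with multi-index $\alpha$ has coefficient $\int\prod_i\binom{y_i}{\alpha_i}\,\omega(dy)$, which vanishes for $|\alpha|\le1$.

By Taylor's theorem, the two functionals differ by $O(h^{2d+1})$ on $y\mapsto f(u+hy)$. A difference of $f$ of order at least two, with step $h$, is the first difference of a function that is $O(h)$. This proves (a).

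For (b), use the axes of the grid, and let $\omega$ be the unit mass at $0$ minus Lebesgue measure on $[-\frac12,\frac12]^d$. Sum (a) over the centres in $V$. The differences telescope, leaving $O((R/h)^{d-1})$ terms. The union of the corresponding pixels differs from $V$ by volume $O(hR^{d-1})$. ∎

For staggered grids, an **atom** is a nonempty set $S_j\cap T_k$. We label it $(j,o)$, where $o=k-rj\in\{0,\dots,r\}^d$. Its volume is $\delta^dw(o)$, where $w(o)$ is a product over coordinates. The $i$th factor is $1-\theta_i$ if $o_i=0$, is $\theta_i$ if $o_i=r$, and is $1$ otherwise.

The **gate** of the face between $S_j$ and $S_{j+e_i}$ is the fine pixel $T_{rj+o}$ with $o_i=r$ and all other entries of $o$ equal to $1$. It consists of two atoms, one on each side of the face. Distinct faces have distinct gates. Moving mass or points across a gate does not change fine masses or fine traces.

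**Lemma 8.** *For staggered grids there is a measure $\mu$ with density $\lambda+O(\delta)$ such that $\mu(T)=m_T$ for every fine pixel $T$, and*

$$D_S:=\mu(S)-m_S=\tfrac12r^d(r^d-1)\,\delta^{2d}\lambda(u_S)^2\,\big(1+O(\delta)\big)\tag{4}$$

*for every coarse pixel $S$.*

*Proof.* Let $\mu_0$ spread the mass $m_T$ uniformly over each $T$. Expanding (2) gives, for $S=S_j$,

$$\mu_0(S)-m_S=\delta^d\Big[\sum_ow(o)\lambda(u_{T_{rj+o}})-r^d\lambda(u_S)\Big]+\tfrac12r^d(r^d-1)\delta^{2d}\lambda(u_S)^2+O(\delta^{2d+1}).\tag{5}$$

The bracket vanishes for affine functions. Indeed, the weights in coordinate $i$ sum to $r$, and

$$\tfrac12(1-\theta_i)+\sum_{l=1}^{r-1}\big(l+\tfrac12\big)+\theta_i\big(r+\tfrac12\big)=r\big(\theta_i+\tfrac r2\big).$$

Apply Lemma 7(a) to the bracket, with $h=r\delta$. For all $j$ and $i$, move the signed mass $\delta^dG_i(u_{S_{j+e_i}})=O(\delta^{d+1})$ across the gate from $S_j$ to $S_{j+e_i}$, uniformly within its two atoms. This changes the density by $O(\delta)$ and cancels the first term of (5) up to $O(\delta^{3d+1})$. ∎

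We write $D(A)$ for the sum of the surpluses $D_S$ over the coarse pixels in $A$.

### A.2. Exact compatibility

*Proof of Lemma 1.* Clearly (c) implies (a). Under (a), the inclusion $A\subset B$ gives $e^{-m(B)}\le e^{-m(A)}$, which is (b).

Assume (b). We need a nonnegative measure with the prescribed masses on both families. By Farkas' lemma, applied to the common refinement, it suffices to show that

$$f=\sum_Sf_S\mathbf 1_S\ \le\ g=\sum_Tg_T\mathbf 1_T\qquad\text{implies}\qquad\sum_Sf_Sm_S\le\sum_Tg_Tm_T.$$

For $t>0$ we have $\{f>t\}\subset\{g>t\}$ and $\{g<-t\}\subset\{f<-t\}$. Apply (b) to both inclusions and integrate over $t$. ∎

*Proof of Corollary 2.* We check (b). If $A$ is coarse and $B$ is fine, then $m(A)\le\mu(A)\le\mu(B)=m(B)$.

Suppose instead that $A$ is fine and $B$ consists of $n$ coarse pixels. Then $m(B)-m(A)=\mu(B\setminus A)-D(B)$. Each row of pixels that meets $B$ contains a boundary face of $B$, so there are at least $n\delta/L$ such faces. The gate of each has its inner atom in $B\setminus A$. Hence

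$$m(B)-m(A)\ge cn\delta^{d+1}/L-Cn\delta^{2d},$$

which is nonnegative when $L\delta^{d-1}$ is small enough. ∎

### A.3. Construction of the point process

This section proves Theorem 3. Condition (3) says that

$$\kappa:=\frac{r^d-1}{(r+2)^d-r^d}<1 .$$

We choose small constants $\gamma,\ell>0$, then a large integer $K\ge2/\gamma$, then a small constant $\eta>0$, and finally $\delta_0$. The total mass of a measure $\nu$ is written $|\nu|$. A point that is *moved* into a coarse pixel is placed uniformly in the intersection of that pixel with its own fine pixel.

**Step 1: chains of pairs.** Put $v_i(o)=1$ if $o_i=0$, put $v_i(o)=-1$ if $o_i=r$, and put $v_i(o)=0$ otherwise. The fine pixel containing the atom $(j,o)$ meets $S_l$ exactly when $l_i\in\{j_i,\,j_i-v_i(o)\}$ for all $i$.

For an ordered pair of atoms $(j,o),(j',o')$, define

$$a_i=v_i(o)\,\mathbf 1\{v_i(o)(j_i-j_i')>0\},\qquad a_i'=v_i(o')\,\mathbf 1\{v_i(o')(j_i'-j_i)>0\},\qquad b=a-a'.$$

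Points in these atoms can be moved towards each other, into $S_{j-a}$ and $S_{j'-a'}$. Each $b_i$ is zero or has the sign of $j_i-j_i'$. The two fine pixels meet a common coarse pixel exactly when

$$|j_i-j_i'|\le|b_i|\quad\text{for all }i,\tag{6}$$

and in that case both meet $S_{j-a}$.

Call the pair a **root** if (6) holds and $j\ne j'$. Its **chain** consists of the $K$ **links** $A_n\times A_n'$, where

$$A_n=\big(j+(n-1)a,\ o\big),\qquad A_n'=\big(j'+(n-1)a',\ o'\big),\qquad 1\le n\le K.$$

A pair of points in link $n\ge2$ can be moved into the coarse pixels of link $n-1$. A pair in link $1$ can be moved into the single pixel $S_{j-a}$.

All links of all chains are disjoint subsets of $\mathbb R^d\times\mathbb R^d$. To see this, note that the index difference of link $n$ is $j-j'+(n-1)b$. It has the same coordinate signs as $j-j'$, so the link determines $a$ and $a'$. For any $i$ with $j_i\ne j_i'$, the $i$th coordinate of this difference has modulus in $\big((n-1)|b_i|,\,n|b_i|\big]$. So the link also determines $n$, and hence the root.

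Let $y(u)=O(\delta^d)$ be the volume of the set of $u'$ for which $(u,u')$ lies in a root. In one dimension, each period has $r-1$ fine pixels that share a coarse pixel with $r+1$ fine pixels, themselves included. The remaining one does so with $2r+1$. This makes $r^2+2r$ ordered pairs per period. Taking products and removing the pairs already in one coarse pixel gives

$$\int_Sy(u)\,du=\delta^{2d}r^d\big((r+2)^d-r^d\big).\tag{7}$$

**Step 2: one cell.** Partition space into **cells**, which are cubes of $M^d$ coarse pixels with $M=\lceil\ell/(r\delta)\rceil$.

**Lemma 9.** *There are $\gamma,\ell,c_1,C_0>0$ such that the following holds for each fixed $K\ge2/\gamma$ and all small $\delta$. For each cell $Q$ there is a randomised procedure which takes a budget $t\ge0$ and returns a simple point process $X_Q$ and a measure $\chi$, both on $Q$, with these properties.*

*(i) We have $\chi\le\mu/K$ and $|\chi|\le\min(t,C_0\delta^d)$. Also $\chi(S)\le C_0\delta^d/K$ for each coarse pixel $S$.*

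*(ii) For every $t$, the coarse trace of $X_Q$ is distributed as that of $\mathrm{Pois}((1-\gamma)\mu|_Q)$.*

*(iii) Add to $X_Q$ a process which, given $(X_Q,\chi)$, is $\mathrm{Pois}(\gamma\mu|_Q-\chi)$. For every $t$, the fine trace of the union is distributed as that of $\mathrm{Pois}(\mu|_Q)$.*

*(iv) We have $|\chi|\ge\min(t,\xi)$, where the random variable $\xi\in[0,C_0\delta^d]$ does not depend on $t$, and $\mathbb E\xi\ge(1+c_1)D(Q)$.*

*Proof.* Retain only the chains contained in $Q\times Q$. Let $F(u)$ be the set of $u'$ for which $(u,u')$ lies in a retained chain. Put

$$\nu=(1-\gamma)\mu|_Q,\qquad\sigma_u=\frac{1-\gamma}{2K}\,\nu|_{F(u)}.$$

For each $n$, translation of chains matches the $n$th links having a given first atom with the roots having that first atom, and it preserves $o'$. Thus $F(u)$ has volume at most $Ky(u)$, with equality unless $u$ is within $CK\delta$ of $\partial Q$. In particular $|\sigma_u|\le C_0\delta^d$, with $C_0$ independent of $\gamma,\ell,K$. By (4) and (7), as $\delta\to0$,

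$$\int|\sigma_u|\,\nu(du)=(1+o(1))\,\frac{(1-\gamma)^3}{\kappa}\,D(Q),\tag{8}$$

uniformly in $Q$.

*The search.* Sample $\Pi\sim\mathrm{Pois}(\nu)$. Unless $\Pi$ has exactly one point, put $\Pi'=\Pi$, $\chi=0$ and $\xi=0$.

If $\Pi=\{u\}$, generate Poisson arrivals on $Q\times[0,1]$ with intensity $\sigma_u(du')\,d\tau$. Put $\xi=|\sigma_u|$ if there are none, and $\xi=0$ otherwise. Thin the arrivals to spatial intensity $\sigma=\min(1,t/|\sigma_u|)\,\sigma_u$, with $\sigma=0$ if $\sigma_u=0$. Let $\tau_*$ be the time of the first retained arrival, or $1$ if there is none. Let $\Pi'$ consist of $u$ and the location of that arrival, if any, and put $\chi=\tau_*\sigma$.

Property (i) is immediate, after increasing $C_0$ if necessary, and so is $|\chi|\ge\min(t,\xi)$. Moreover

$$\mathbb E\xi=e^{-|\nu|}\int|\sigma_u|e^{-|\sigma_u|}\,\nu(du),\qquad|\nu|\le C\ell^d.$$

Since $\kappa<1$, equation (8) gives (iv) when $\gamma$ and $\ell$ are small.

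Given $\Pi$, the strong Markov property shows that the arrivals up to $\tau_*$, together with a conditionally independent $\mathrm{Pois}(\gamma\mu|_Q-\tau_*\sigma)$, form a $\mathrm{Pois}(\gamma\mu|_Q)$ process. So (iii) holds for $\Pi'$. We now obtain $X_Q$ from $\Pi'$ by moving points, which preserves (iii).

*Moving pairs.* When $\Pi'$ has two points, order them at random if both belong to $\Pi$, and put the arrival second otherwise. Fix a retained chain. The probability that $\Pi'$ is a pair in link $n$ equals $\pi_n+s_n$, where the contributions of the two cases satisfy

$$\pi_n=\tfrac12e^{-|\nu|}\nu(A_n)\nu(A_n'),\qquad0\le s_n\le\frac{1-\gamma}{K}\,\pi_n .$$

The links are translates of each other by $O(K\delta)$, so $\pi_n/\pi_{n'}=1+O(K\delta)$. Hence $\bar s_n:=s_n+\dots+s_K\le\pi_n$ for small $\delta$. Put $\bar s_{K+1}=0$.

When $\Pi'$ lies in link $n$, move it as in Step 1 with probability $\bar s_n/(\pi_n+s_n)$. This is unambiguous because the links are disjoint. The probability that this chain contributes to the coarse pixels of link $n$ becomes

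$$\pi_n+s_n-\bar s_n+\bar s_{n+1}=\pi_n,$$

exactly as for $\Pi$.

*Moving single points.* The coarse trace now has the same law as that of $\Pi$, except on singletons. For each retained chain and each $n$, the singleton $\{S_{j-a}\}$ has gained probability $s_n$ through merging. The singleton $\{S_{j+(n-1)a}\}$ has lost probability $s_n$ through the search.

Send an amount $s_n$ from the first of these pixels to the second along a shortest path of face-adjacent coarse pixels. The path stays in $Q$, since $j-a$ lies in the box spanned by $j$ and $j'$. Each path has length at most $dK$, so the net flow across any face is $O(\delta^{2d})$, with a constant depending on $K$.

On the other hand, $\Pi'$ is a single point in any given atom of $Q$ with probability at least $c\delta^d$. For small $\delta$ we can therefore realise the flow by moving single points across gates with suitable probabilities. This gives (ii). ∎

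**Step 3: one block.** Group the cells into cubic **blocks** with $N$ coarse pixels per side, where $N$ is a multiple of $M$ and $\eta\delta^{-d}\le N\le2\eta\delta^{-d}$. A block $\Lambda$ has

$$I=(N/M)^d\asymp\delta^{-d(d-1)}$$

cells $Q_1,\dots,Q_I$. Apply Lemma 9 to them in turn, using independent randomness and the budgets

$$t_1=D(\Lambda),\qquad t_{i+1}=t_i-|\chi_i|.$$

Say that the block **succeeds** if $t_{I+1}=0$.

On failure $|\chi_i|<t_i$ for every $i$, so (iv) gives $\sum_i\xi_i<D(\Lambda)$. The $\xi_i$ are independent and lie in $[0,C_0\delta^d]$. Their sum has mean at least $(1+c_1)D(\Lambda)$, and $D(\Lambda)\ge cI\delta^d$ by (4). Hoeffding's inequality [6] yields

$$\mathbb P\{\text{failure}\}\le e^{-cI}\le\exp\big(-c\delta^{-d(d-1)}\big).\tag{9}$$

**Step 4: redistributing the remaining mass.** Put $\chi=\sum_i\chi_i$ and $\rho_0=\gamma\mu|_\Lambda-\chi$. We claim that on success there is a nonnegative measure $\rho$ on $\Lambda$ with the same fine masses as $\rho_0$ and with

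$$\rho(S)=\gamma\mu(S)-D_S\qquad\text{for all }S\subset\Lambda.\tag{10}$$

Since $\rho_0\ge\frac\gamma2\mu|_\Lambda$, each atom in $\Lambda$ has $\rho_0$-mass at least $c_0\gamma\delta^d$, with $c_0$ independent of $K$ and $\eta$. It suffices to find a flow across the interior gates of $\Lambda$, bounded by this amount, with net outflow $D_S-\chi(S)$ from each $S$. These outflows sum to zero on success. By the max-flow min-cut theorem in Gale's form [4], the flow exists provided that

$$|D(U)-\chi(U)|\le c_0\gamma\delta^d\,|\partial U|\tag{11}$$

for each set $U$ of coarse pixels in $\Lambda$. Here $\partial U$ is the set of faces between $U$ and $\Lambda\setminus U$. Passing to the complement if necessary, we may assume that $|U|\le N^d/2$.

We use the edge-isoperimetric inequality of Bollobás and Leader [2] in this form: a set of $n$ vertices of the grid graph $\{1,\dots,q\}^d$, with $n\le q^d/2$, has at least $n^{1-1/d}$ boundary edges. It gives $|U|\le N|\partial U|$.

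Let $n_Q$ be the number of pixels of $U$ in the cell $Q$. By (i),

$$\chi(U\cap Q)\le C_0\delta^d\min(1,n_Q/K).$$

If $n_Q\le M^d/2$, the minimum is at most $(n_Q/K)^{1/2}\le K^{-1/2}n_Q^{1-1/d}$. By the isoperimetric inequality in $Q$, this is at most $K^{-1/2}$ times the number of faces of $\partial U$ interior to $Q$. If $n_Q>M^d/2$, the minimum is at most $2n_Q/M^d\le2(r/\ell)^d\delta^dn_Q$.

Summing over cells and using (4), we obtain

$$D(U)+\chi(U)\le C_0K^{-1/2}\delta^d|\partial U|+C_1\delta^{2d}|U|\le\big(C_0K^{-1/2}+2C_1\eta\big)\delta^d|\partial U|,$$

where $C_1$ does not depend on $K$ or $\eta$. Taking $K$ large and $\eta$ small proves (11), and hence the claim. On failure, put $\rho=\rho_0$.

**Step 5: the two traces.** In $\Lambda$, let $X$ be the union of the $X_{Q_i}$ and a process which, given the outcomes in all cells, is $\mathrm{Pois}(\rho)$. Treat different blocks independently. We may take $\rho$ absolutely continuous, so $X$ is simple.

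Replacing $\rho$ by $\rho_0=\sum_i(\gamma\mu|_{Q_i}-\chi_i)$ does not alter the law of the fine trace. Apply (iii) to each cell, conditionally on the earlier cells. The conditional law does not depend on the budget. Hence the fine trace of $X$ is distributed as that of $\mathrm{Pois}(\mu)$, and the fine regression holds exactly.

In the same way, (ii) shows that the coarse trace of $\bigcup_iX_{Q_i}$ is distributed as that of $\mathrm{Pois}((1-\gamma)\mu|_\Lambda)$. Define $X^*$ like $X$, except that on failure the added Poisson process is given the coarse masses (10), which are positive for small $\delta$. The added process in $X^*$ then has the same deterministic coarse masses on every outcome, so its coarse trace is independent of the cells.

Since $(1-\gamma)\mu(S)+\gamma\mu(S)-D_S=m_S$, the process $X^*$ satisfies the coarse regression exactly. It agrees with $X$ on every successful block. At most $(3L)^d$ blocks meet $W$, so (9) proves Theorem 3 after decreasing $c$. ∎

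### A.4. Empty regions

**Lemma 10.** *Let $\phi$ be a function of one observed trace and $\psi$ a function of the other, with $\psi\le\phi$ for every point pattern. Compute their moments under the respective regressions. If $\mathbb E\psi>\mathbb E\phi$, then*

$$\Delta\ge1-\frac{4(\operatorname{Var}\psi+\operatorname{Var}\phi)}{(\mathbb E\psi-\mathbb E\phi)^2}.$$

*Proof.* Let $t$ be the midpoint of the two means. For any point pattern, $\psi>t$ implies $\phi>t$. Hence $\Delta(X)\ge\mathbb P\{\psi>t\}-\mathbb P\{\phi>t\}$ for every $X$, where the probabilities refer to the regressions. Now apply Chebyshev's inequality. ∎

*Proof of Theorem 4.* Let $V$ be a cube of side $R\ge1$. Let $A$ be the union of the fine pixels inside $V$, and $B\supset A$ the union of the coarse pixels meeting $V$. By (2) and Lemma 7(b),

$$m(A)-m(B)=\tfrac12(r^d-1)\delta^d\int_V\lambda^2+O\big(\delta R^{d-1}+\delta^{2d}R^d\big).$$

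So for $R\ge R_0:=C_2\delta^{1-d}$, with $C_2$ large enough,

$$m(A)-m(B)\ge c\delta^dR^d\ge1,\qquad m(B)\le CR^d.\tag{12}$$

If $L\ge3R_0$, take $R=R_0$ and place $V$ at the centre of $W$. Then $\Delta\ge e^{-m(B)}-e^{-m(A)}\ge\frac12e^{-CR_0^d}$, which is (b).

Part (a) is trivial for $L<3R_0$. Otherwise pack $n=\lfloor L/(3R_0)\rfloor^d$ cubes of side $3R_0$ into $W$, and place a cube $V$ of side $R_0$ at the centre of each. Let $\psi$ count the empty sets $B$, and $\phi$ the empty sets $A$. Then $\psi\le\phi$, and (12) gives

$$\mathbb E\phi\le e^{-1}\mathbb E\psi,\qquad\mathbb E\psi\ge ne^{-CR_0^d}.$$

Each count is a sum of independent indicators, so its variance is at most its mean. Lemma 10 gives $1-\Delta\le C/\mathbb E\psi$, which proves (a).

For (c), suppose that $X\sim\mathrm{Pois}(\nu)$ has $\Delta(X)<1/2$, and put $p'_P=1-e^{-\nu(P)}$. Then $p_P'\le p_P+\frac12\le\frac34$ for every observed pixel. On each grid the Hellinger affinity between the two product laws is at least $1/2$, so

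$$\sum_P\big(\sqrt{p_P'}-\sqrt{p_P}\big)^2\le2\log2 .$$

On $[0,\frac34]$, the quantity $\sqrt{-\log(1-p)}$ is a Lipschitz function of $\sqrt p$. The triangle inequality in $\ell^2$ therefore gives $|\sqrt{\nu(E)}-\sqrt{m(E)}|\le C$ for every union $E$ of observed pixels from one grid.

Take $V$ at the centre of $W$ with side $L/3$. Since $\nu(A)\le\nu(B)$, we get $\sqrt{m(A)}-\sqrt{m(B)}\le2C$. But (12) shows that this difference is at least $c(\delta^2L)^{d/2}$. This is a contradiction when $\delta^2L$ is large. ∎

*Proof for Example 1.* On the subcube where $\zeta=i$, let $f_i$ and $g_i$ be the fine and coarse masses per unit volume, and let $\lambda_i=e^{\beta_0+i\beta_1}$. Put $h=(r\delta)^d$ and $\Psi(z)=\log\big((e^{hz}-1)/h\big)$. Then

$$\Psi(g_i)=\alpha_0+i\alpha_1,\qquad\Psi(f_i)=\beta_0+i\beta_1+\tfrac12(r^d-1)\delta^d\lambda_i+O(\delta^{2d}).$$

The second difference in $i$ is zero for the first sequence and at least $c\delta^d$ for the second. As $\Psi$ is uniformly Lipschitz near each $f_i$, we have $|f_i-g_i|\ge c\delta^d$ for some $i$.

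Work inside that subcube. Take $A$ from the grid with the larger mass per unit volume, and $B$ from the other grid. Then (12) holds, and the proofs of (a) and (b) apply. ∎

### A.5. Shortage of pairs

*Proof of Theorem 5.* Join two distinct fine pixels if they meet a common coarse pixel. Let $n_2$ and $n_3$ be the numbers of edges and of connected three-vertex sets in this periodic graph, per coarse pixel. By the count preceding (7),

$$n_2=\tfrac12r^d\big((r+2)^d-1\big)$$

for staggered grids. For nested grids, $n_2=\frac12r^d(r^d-1)$.

The indices of the coarse pixels meeting a given fine pixel form a box in $\mathbb Z^d$, and pairwise intersecting boxes have a common point. So the three pixels of any triangle meet a common coarse pixel.

Consider the subgraph induced by the occupied fine pixels whose centres lie in $W$ at distance at least $(r+1)\delta$ from $\partial W$. Define

$$\psi=\#\{\text{vertices}\}-\#\{\text{edges}\}+\#\{\text{components with exactly three vertices}\}.$$

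Let $\phi$ be the number of occupied coarse pixels in $W$.

We have $\psi\le\phi$ for every pattern. Indeed, points from different components lie in different coarse pixels. A component contributes at most $1$ to $\psi$, unless it is a path on three vertices. Such a path contributes $2$, and its points occupy at least two coarse pixels.

Put $x(u)=\delta^d\lambda(u)$, so that $p_T=x-x^2+x^3+O(\delta^{4d})$ with $x=x(u_T)$. Bound the probability of each edge by $p_Tp_{T'}\le\frac12(p_T^2+p_{T'}^2)$. A connected triple containing $T$ is a component with probability $x(u_T)^3(1+O(\delta))$. Applying Lemma 7(b) to each residue class of fine pixels modulo $r$, and to the coarse grid, gives

$$\mathbb E\psi\ge(r\delta)^{-d}\int_W\big[r^d(x-x^2+x^3)-n_2(x^2-2x^3)+n_3x^3\big]-\mathcal E,$$

$$\mathbb E\phi\le(r\delta)^{-d}\int_W\big[r^dx-r^{2d}x^2+r^{3d}x^3\big]+\mathcal E,$$

where $\mathcal E=C(\delta L^{d-1}+\delta^{2d+1}L^d)$. Therefore

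$$\mathbb E\psi-\mathbb E\phi\ge(r\delta)^{-d}\int_W\big[(r^{2d}-r^d-n_2)\,x^2+(r^d+2n_2+n_3-r^{3d})\,x^3\big]-2\mathcal E.\tag{13}$$

Both statistics are sums of $O((L/\delta)^d)$ bounded terms. Each term vanishes unless a specified pixel is occupied, and is independent of all but a bounded number of the others. So both variances are $O(L^d)$.

In case (a), the coefficient of $x^2$ in (13) is positive. Thus $\mathbb E\psi-\mathbb E\phi\ge c\delta^dL^d$ when $L\ge C\delta^{1-d}$, and Lemma 10 gives the result.

For staggered grids with $(d,r)=(2,5)$, we have $n_2=600$ and that coefficient vanishes. Each period has $16$ vertices of degree $35$, eight of degree $65$ and one of degree $120$. It has at most $\binom{36}3$ triangles. Counting pairs of incident edges counts each induced three-vertex path once and each triangle three times, so

$$n_3\ge16\binom{35}2+8\binom{65}2+\binom{120}2-2\binom{36}3=19020.$$

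The coefficient of $x^3$ in (13) is therefore at least $25+1200+19020-15625=4620$. For $L\ge\delta^{-4}$ this gives $\mathbb E\psi-\mathbb E\phi\ge c\delta^4L^2$, and Lemma 10 applies. For smaller $L$ the bound in (b) is trivial.

It remains to solve $(r+2)^d+1=2r^d$. The equation implies $(1+2/r)^d<2$, so $s:=r+1>2d+1$. If $d$ is odd, reduction modulo $s$ gives $s\mid4$, which is impossible. If $d$ is even, reduction modulo $s^2$ gives $s\mid3d$, so $s=3d$. The equation then reads

$$\exp\Big(2d\operatorname{artanh}\frac1{3d}\Big)=2-(3d-1)^{-d}.$$

The left side decreases in $d$ and the right side increases. They agree at $d=2$, so this is the only solution. ∎

*Proof of Corollary 6.* The first row follows from Theorems 3 and 4(a). The other statements that $\Delta\to1$ follow from Theorem 5.

For the remaining entries use $\mathrm{Pois}(\mu_0)$, which is exact on the fine grid. Equation (5) also holds for $\theta=0$, and its bracket is $O(\delta^2)$ by Taylor's theorem. So $\mu_0(S)-m_S=O(\delta^4)$ when $d=2$. The Hellinger bound for independent Poisson counts gives

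$$\Delta^2\le\sum_{S\subset W}\big(\sqrt{\mu_0(S)}-\sqrt{m_S}\big)^2\le C\delta^4L^2 .\qquad∎$$

## References

[1] A. Baddeley, M. Berman, N.I. Fisher, A. Hardegen, R.K. Milne, D. Schuhmacher, R. Shah and R. Turner. Spatial logistic regression and change-of-support in Poisson point processes. *Electronic Journal of Statistics*, 4:1151–1201, 2010.

[2] B. Bollobás and I. Leader. Edge-isoperimetric inequalities in the grid. *Combinatorica*, 11:299–314, 1991.

[3] W. Fithian and T. Hastie. Finite-sample equivalence in statistical models for presence-only data. *Annals of Applied Statistics*, 7:1917–1939, 2013.

[4] D. Gale. A theorem on flows in networks. *Pacific Journal of Mathematics*, 7:1073–1082, 1957.

[5] A.E. Gelfand and S. Shirota. Preferential sampling for presence/absence data and for fusion of presence/absence data with presence-only data. *Ecological Monographs*, 89:e01372, 2019.

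[6] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[7] A.E. Holroyd, R. Lyons and T. Soo. Poisson splitting by factors. *Annals of Probability*, 39:1938–1982, 2011.

[8] C.N. Meynard, C. Piou and D.M. Kaplan. A theoretical framework for upscaling species distribution models. *Methods in Ecology and Evolution*, 14:2888–2899, 2023.

[9] V. Strassen. The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 36:423–439, 1965.

[10] N.B. Walker, T.J. Hefley, A.E. Ballmann, R.E. Russell and D.P. Walsh. Recovering individual-level spatial inference from aggregated binary data. arXiv:2004.12013, 2020.

[11] D.I. Warton and L.C. Shepherd. Poisson point process models solve the "pseudo-absence problem" for presence-only data in ecology. *Annals of Applied Statistics*, 4:1383–1402, 2010.
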